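\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}

\title{\LARGE \bf
Distributed Dual Averaging Is the Only Gossip Rule on Beliefs\\
That Attains the Centralized Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip dual averaging is one of many non-Bayesian rules under which agents in a network learn the true state exponentially fast. We prove that, in a broad nonlinear class, it is the only one that is as reliable as a fusion center. Each agent holds a belief over two states, and uses time-invariant maps to pool it with a neighbor's belief and to update it with a private signal. We show that if one agent attains the centralized error exponent for one regular signal model, such as a Gaussian one, then the rule is exactly dual averaging with a constant stepsize and some proximal function. This follows from a conservation law, valid for general communication patterns: the optimal exponent forces the log-likelihood ratio of all past signals to be an additive function of the current beliefs. For any finite number of states, geometric pooling is the only efficient rule among homogeneous means. Finally, for identical Gaussian signals and Bayesian updating, we determine the exact trade-off between the learning rate and the error exponent. Beliefs that converge either faster or slower than those of dual averaging are wrong exponentially more often.
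\end{abstract}

\section{Introduction}

In non-Bayesian social learning, each agent keeps only its current belief about an unknown state. It repeatedly pools this belief with those of its neighbors and revises it with a private signal~\cite{jmst,rad}. Shahrampour and Jadbabaie~\cite{sj} derived such a rule from optimization. They applied distributed dual averaging~\cite{nesterov,duchi} to the expected log-likelihood, with randomized gossip, a unit stepsize and the Kullback-Leibler (KL) divergence as proximal function. The resulting rule is log-linear, and its beliefs converge at a rate equal to the agents' average KL divergence. Finite-time bounds and large deviation principles for log-linear rules followed in~\cite{srj,nou,lalitha,bajovic22}.

Many other rules learn as well. Molavi, Tahbaz-Salehi and Jadbabaie~\cite{molavi} prove this for a class of means ranging from the arithmetic to the harmonic. Learning rates of such rules are compared in~\cite{kayaalp,oukaci}, and Mitra, Richards and Sundaram~\cite{mitra} obtain a higher rate by storing a second belief. However, Scala {\it et al.}~\cite{scala} show that a higher rate does not imply fewer mistakes, and argue that rules should be judged by their probability of error. In that respect log-linear rules can match the error exponent of a fusion center. Bajovi\'c {\it et al.}~\cite{bajovic12} prove this for sufficiently connected random networks, and Huang and Wang~\cite{huang} for fixed networks with suitably weighted likelihoods. These works, which are the closest to ours, stay within the log-linear family. The known characterizations of that family~\cite{genest,molavi} rest on axioms about how beliefs should be combined, and not on performance.

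The goal of this paper is to determine which rules are {\it efficient}, in the sense of attaining the centralized error exponent. The answer is a converse to~\cite{sj}. We let both pooling and private updating be nonlinear, and allow them to be tuned to the graph and to the signals. Under mild conditions, a time-invariant gossip rule is efficient if and only if it is dual averaging with a constant stepsize (Theorem~\ref{main}). The only freedom left is the proximal function. If private updating is Bayesian, that function is the KL divergence, and the rule is the algorithm of~\cite{sj}. Thus the optimization-based view describes all efficient rules in the class.

The key fact is that an asymptotic property forces an exact identity (Theorem~\ref{conservation}). A time-varying rule can discard its first signal at no cost in the exponent. A time-invariant rule cannot lose any evidence, even in a small region of beliefs that typical trajectories leave forever. Indeed, we show that under the signal law that dominates the errors, an efficient rule returns to moderate beliefs infinitely often. A small change of that law then exploits any loss of evidence, with a gain of first order and a cost of second order. This mechanism resembles the pinning of a recurrent random walk~\cite{giacomin}. The proof uses change of measure~\cite{chernoff} and the splitting technique of~\cite{nummelin,athreya}.

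We also quantify the loss. For identical Gaussian signals with KL divergence $D$, a rule with Bayesian updating and learning rate $\rho$ keeps at most the fraction $(1-|\rho/D-1|)_+^2$ of the centralized exponent, and this bound is attained (Theorem~\ref{frontier}).

Section II describes the model. Section III verifies that dual averaging is efficient. Section IV proves the converse and the trade-off, and Section V concludes.

\section{Preliminaries}

\subsection{Agents and Observation}

The agents are $V=\{1,\ldots,n\}$ with $n\ge2$. The state is $\theta_0$ or $\theta_1$, except in Corollary~\ref{many}. At time $t\ge1$, agent $k$ observes a signal $s_k^t$ with positive likelihood $\ell_k(\cdot|\theta)$. Given the state, signals are i.i.d.\ over time and independent across agents. We write
\begin{align*}
x_{k,t}=\log\frac{\ell_k(s_k^t|\theta_1)}{\ell_k(s_k^t|\theta_0)},\quad
\bar x_t=\sum_{k=1}^n x_{k,t},\quad L_t=\sum_{s=1}^t\bar x_s,
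\end{align*}
and refer to $x_t=(x_{1,t},\ldots,x_{n,t})$ as the signal vector. Let $\PP_j$ and $\E_j$ denote probability and expectation under $\theta_j$. Throughout, we assume
\begin{description}
\item[A1.] The state is globally identifiable, that is, $\bar x_t$ is not almost surely zero.
\item[A2.] $\E_0[e^{sx_{k,t}}]<\infty$ for all $k\in V$ and $s\in\Real$.
\end{description}

The function $\Lambda(s)=\log\E_0[e^{s\bar x_t}]$ satisfies $\Lambda''>0$ and $\Lambda(0)=\Lambda(1)=0$. Let $\lambda\in(0,1)$ be its minimizer. The {\it Chernoff information} $C=-\Lambda(\lambda)$ is the best exponent that an observer of all signals can achieve for both kinds of error~\cite{chernoff,cover}. For $s\in[0,1]$, let $\PP_s$ be the law under which the $x_t$ are i.i.d.\ with density $e^{s\bar x_t-\Lambda(s)}$ relative to $\PP_0$. This agrees with the notation above for $s=0,1$. Put $\QQ=\PP_\lambda$. Then $\bar x_t$ has mean zero under $\QQ$, and on the first $t$ signals
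\begin{align}
\frac{d\PP_0}{d\QQ}=e^{-Ct-\lambda L_t},\qquad
\frac{d\PP_1}{d\QQ}=e^{-Ct+(1-\lambda)L_t}. \label{tilt}
\end{align}

We call the signal model {\it regular} if each $x_{k,t}$ has a bounded density under both states, and its density under $\theta_0$ is at least $\exp(-c(1+|x|)^d)$ for some constants $c>0$ and $d\ge1$. Gaussian signals whose means depend on the state are regular.

\subsection{Time Model and Communication Structure}

In slot $t$ a {\it contact} $e_t$ is drawn from a finite set $E$. Contacts are i.i.d.\ and independent of the signals, and each element of $E$ has positive probability. We write $\omega=(e_1,e_2,\ldots)$.

Let $\mu_{k,t}$ be the belief of agent $k$ in $\theta_1$, and let $y_{k,t}=\log(\mu_{k,t}/(1-\mu_{k,t}))$. The initial profile $y_0\in\Real^n$ is deterministic. A {\it rule} consists of pooling maps $F_e:\Real^n\to\Real^n$ and updating maps $U_k:\Real^2\to\Real$, which generate
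\begin{align}
y_{k,t}=U_k\big([F_{e_t}(y_{t-1})]_k,\ x_{k,t}\big). \label{rule}
\end{align}
Bayesian updating is $U_k(z,x)=z+x$. We let $\|\cdot\|$ be the maximum norm, and call $S(y)=\max_k y_k-\min_k y_k$ the {\it spread} of $y$. We consider the following conditions.
\begin{description}
\item[A3.] Each $U_k$ is continuously differentiable, $U_k(z,0)=z$, and $1/a\le\partial U_k/\partial x\le a$ for some $a\ge1$.
\item[A4.] Each $F_e$ is continuous, and every coordinate of $F_e(y)$ lies in $[\min_k y_k,\max_k y_k]$.
\item[A5.] There are $\tau\in\mathbb N$, $\kappa\in[0,1)$ and $b>0$ with the following property. For every starting profile $y$ there is a sequence of $\tau$ contacts after which the spread is at most $\kappa S(y)+b$, whenever the $\tau$ signal vectors lie in $[-1,1]^n$.
\end{description}
Condition (A3) permits overreaction and underreaction that depend on the belief. Condition (A5) plays the role of connectivity. Fixed networks, broadcasts and one-way contacts can all be written as \eqref{rule}. Our main case is the gossip model of~\cite{boyd,sj}.

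\begin{definition}\label{gossip}
A rule satisfying (A3) is a {\it gossip rule} if $E$ is the edge set of a connected graph on $V$, and $F_{\{i,j\}}$ replaces both $y_i$ and $y_j$ by $g(y_i,y_j)$, leaving the other coordinates unchanged. Here $g$ is any symmetric, uniformly continuous function with $\min(u,v)\le g(u,v)\le\max(u,v)$.
\end{definition}

Normalized power means of the two beliefs, including the arithmetic, geometric and harmonic means, are of this form (see the proof of Corollary~\ref{many}). Gossip rules clearly satisfy (A4), and they need no separate assumption on agreement.

\begin{lemma}\label{agree}
Every gossip rule satisfies (A5).
\end{lemma}

\begin{proof}
Suppose not. For each $N$, let $y^N$ be a profile at which (A5) fails with $\tau=N$, $\kappa=1-1/N$ and $b=3aN$. Let $S_N$ be its spread and $m_N$ its minimum. A slot with $\|x_t\|\le1$ increases the spread by at most $2a$. Hence $S_N>N^2$, and for every sequence of $N$ contacts there are signals in $[-1,1]^n$ that keep the spread above $(1-1/N)S_N$ throughout.

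Rescale all coordinates by $v\mapsto(v-m_N)/S_N$, which turns $g$ into a function $g_N$. Uniform continuity gives $|g_N(w)-g_N(w')|\le c\|w-w'\|+c/S_N$. Along a subsequence, $g_N$ therefore converges locally uniformly to a continuous symmetric function $g_\infty$ that lies between its arguments, and the rescaled $y^N$ converge to a profile with minimum $0$ and maximum $1$. The rescaled effect of the signals vanishes. Thus, starting from this profile, pooling by $g_\infty$ keeps the spread equal to $1$ along every finite sequence of contacts.

Define the depth of $v\in[0,1]$ as the least number of applications of $g_\infty(1,\cdot)$ that take $v$ to $1$, or $\infty$ if there is none. As long as some agent holding $1$ has a neighbor of depth $k\ge1$, let them meet. Both then have depth $k-1$, where $\infty-1=\infty$. The sum of $3^{\text{depth}}$ over agents of finite depth strictly decreases at each meeting, so the process stops. By connectivity, either all agents or none then hold $1$. In both cases the spread is less than $1$, a contradiction.
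\end{proof}

\subsection{Problem Setup and Formulation}

Agent $i$ chooses $\theta_1$ at time $t$ if $y_{i,t}>0$, and chooses $\theta_0$ otherwise. Its error probability given the contacts is
\begin{align*}
\varepsilon_{i,t}=\max\big\{\PP_0(y_{i,t}>0\,|\,\omega),\ \PP_1(y_{i,t}\le0\,|\,\omega)\big\}.
\end{align*}

\begin{definition}
Agent $i$ {\it attains the exponent} $I$ if $e^{(I-\delta)t}\varepsilon_{i,t}\to0$ in probability for every $\delta>0$. It is {\it efficient} if it attains $C$.
\end{definition}

Conditioning on $\omega$ sets aside the rare event that the network stays disconnected for a long time, which can limit the unconditional exponent~\cite{bajovic12,bajovic22}. If the unconditional error probabilities decay with exponent $I$, then the agent attains $I$ by Markov's inequality. Hence all our necessary conditions also apply to the unconditional exponent.

\section{Efficiency of Gossip Dual Averaging}

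By a {\it proximal function} we mean a continuous, strictly convex function $\psi$ on $[0,1]$ that is differentiable on $(0,1)$ and minimized at $1/2$. Let $W(t)$ be the matrix that replaces the two coordinates of the edge $e_t$ by their average. With two states, gossip dual averaging~\cite{sj} reads
\begin{align}
z_t&=W(t)z_{t-1}+x_t, \label{dual}\\
\mu_{k,t}&=\text{argmin}_{\mu\in[0,1]}\big\{-z_{k,t}\,\mu+\psi(\mu)\big\}, \label{primal}
\end{align}
with a deterministic $z_0$. Any constant stepsize can be absorbed into $\psi$. Note that $\mu_{k,t}>1/2$ exactly when $z_{k,t}>0$. The efficiency of this rule is known in substance~\cite{bajovic12,lalitha,huang}. We give a short proof in our setting, allowing a perturbation that is needed later.

\begin{lemma}\label{spread}
Let the graph be connected, and let $z_t=W(t)z_{t-1}+x_t+d_t$, where the $d_t$ are uniformly bounded random vectors. Under either state, $S(z_t)/t\to0$ almost surely, and $e^{It}\PP_j(S(z_t)>\delta t\,|\,\omega)\to0$ in probability for all $I,\delta>0$.
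\end{lemma}

\begin{proof}
List the edges of a spanning tree in breadth-first order. The corresponding product of averaging matrices has a column bounded below by $2^{1-n}$, so it contracts the spread by the factor $1-2^{1-n}$. Let $w_s$ be this factor raised to the maximal number of disjoint occurrences of the list, as a consecutive string, in $e_{s+1},\ldots,e_t$. Then
\begin{align*}
S(z_t)\le w_0S(z_0)+2\sum_{s=1}^t w_s(\|x_s\|+c),
\end{align*}
and $\E[w_s]$ decays geometrically in $t-s$. Hence $S(z_t)$ is bounded in $L^2$, and the first claim follows from the Borel-Cantelli lemma. Since $w_s\le1$, Jensen's inequality and (A2) give, for every $v>0$,
\begin{align*}
\E_j\big[e^{vS(z_t)}\,\big|\,\omega\big]\le\exp\Big(c_v\sum_{s=0}^tw_s\Big).
\end{align*}
The right side is bounded in probability. Markov's inequality with $v>I/\delta$ gives the second claim.
\end{proof}

\begin{proposition}\label{direct}
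Under \eqref{dual}-\eqref{primal} on a connected graph, every agent is efficient.
\end{proposition}

\begin{proof}
We have $\one^Tz_t=\one^Tz_0+L_t$. If $z_{i,t}>0$ and $S(z_t)\le\delta t$, then $L_t\ge-n\delta t-c$. By \eqref{tilt}, the latter event has $\PP_0$-probability at most $e^{-Ct+n\delta t+c}$. The error under $\theta_1$ is bounded in the same way. Lemma~\ref{spread} handles the event $S(z_t)>\delta t$, and $\delta$ is arbitrary.
\end{proof}

\section{Characterization of Efficient Learning}

We now prove the converse by feeding the rule artificial signals. In a {\it steered law} $\tilde\PP$, the contacts keep their distribution, and each $x_t$ is drawn with a density $\pi_t$ relative to $\QQ$. This density may depend on the earlier signals, the contacts and auxiliary random numbers. Put $H_t=\sum_{s\le t}\log\pi_s(x_s)$. By \eqref{tilt}, the log-likelihood ratios of $\tilde\PP$ to $\PP_0$ and $\PP_1$ over $t$ slots are
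\begin{align*}
R_t^0=Ct+H_t+\lambda L_t,\quad R_t^1=Ct+H_t-(1-\lambda)L_t.
\end{align*}

\begin{lemma}\label{change}
Suppose agent $i$ attains the exponent $I$. For $j\in\{0,1\}$, $\delta>0$ and any steered laws, possibly depending on $t$,
\begin{align*}
\tilde\PP\big(i\text{ does not choose }\theta_j\text{ at }t,\ R_t^j\le(I-\delta)t\big)\to0.
\end{align*}
\end{lemma}

\begin{proof}
Given the contacts and the auxiliary numbers, this probability is at most $e^{(I-\delta)t}\varepsilon_{i,t}$ by change of measure. The claim follows by bounded convergence.
\end{proof}

\subsection{Recurrence Analysis}

In this subsection the signal model is regular, the rule satisfies (A3)-(A5), and agent $i$ is efficient. We write $\E$ for expectation under the steered law in use. The letter $c$ denotes positive constants that depend only on the rule and the model, and may change from line to line.

Let $\nu$ be the uniform law on $K=[-1,1]^n$. A {\it cycle} is a steering procedure that starts from a profile with law $\nu$ and ends at a stopping time $T\ge1$, using no contact after $T$. We require that $y_T$ have law $\nu$ and be independent of the starting profile, and that
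\begin{align*}
\E\sum_{t\le T}\big(1+|\log\pi_t(x_t)|+|\bar x_t|\big)<\infty.
\end{align*}
We call $\E[H_T]$ the {\it cost} of a procedure. It is the expected sum of the relative entropies of its slots with respect to $\QQ$. The next lemma says that a cheap cycle carries little net evidence.

\begin{lemma}\label{cycle}
Every cycle satisfies
\begin{align*}
-\frac{\E[H_T]}{\lambda}\le\E[L_T]\le\frac{\E[H_T]}{1-\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
Steer the first signal so that $y_1$ has law $\nu$, which is possible by regularity and (A3). Then repeat the cycle forever. The profiles at the ends of the cycles are i.i.d., and given these profiles the cycles are independent. Hence the even-numbered cycles are i.i.d., and so are the odd-numbered ones. By the strong law, almost surely
\begin{align*}
\frac{R_t^0}{t}\to C+\frac{\E[H_T]+\lambda\E[L_T]}{\E[T]}.
\end{align*}
The times at which a cycle ends with a positive $i$-th coordinate have asymptotic density $1/(2\E[T])$. Thus $\limsup_t\tilde\PP(y_{i,t}>0)>0$, and by Lemma~\ref{change} the limit above is at least $C$. This is the first inequality. The second follows in the same way from $R_t^1$.
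\end{proof}

We build cycles from three kinds of slots. A {\it free} slot uses $\QQ$. A {\it tilted} slot uses $\PP_{\lambda\pm u}$ for a small $u>0$. Since $\Lambda'(\lambda)=0<\Lambda''(\lambda)$, its cost is at most $cu^2$, and $\pm\E[\bar x_t]\ge u/c$.

To define the third kind, let $\xi_k(z,\cdot)$ be the inverse of $U_k(z,\cdot)$. By (A3), $\xi_k$ is continuously differentiable, $|\xi_k(z,w)|\le a|w-z|$, and $\partial\xi_k/\partial w\in[1/a,a]$. Therefore, in a free slot with pooled profile $z$, the next profile has a density $q(z,w)$ satisfying
\begin{align}
\exp\big(-c(1+\|z\|+\|w\|)^d\big)\le q(z,w)\le c. \label{density}
\end{align}
Given a density $h\le c$ on $\Real^n$, a {\it jump to $h$} uses $\pi_t=h(w)/q(z,w)$, where $w$ is the profile that the signal produces. The new profile then has density $h$, independently of the past. The negative part of $\log\pi_t$ has mean at most $1/e$, and $\|z\|\le\|y_{t-1}\|$ by (A4). Hence a jump satisfies
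\begin{align}
\E\big[|\log\pi_t|+|\bar x_t|\big]\le c\,\E\big[(1+\|y_{t-1}\|+\|y_t\|)^d\big], \label{jump}
\end{align}
also conditionally on the past.

A {\it block} consists of $\tau$ consecutive slots drawn from one law $\PP_s$, $s\in[0,1]$. In a sequence of blocks, let $S_j$ be the spread after $j$ blocks, and let $\zeta_j$ be the sum of $a\|x_t\|$ over block $j$. By (A3) and (A4), during block $j$ the minimum coordinate falls, and the maximum rises, by at most $\zeta_j$. By (A2), each moment of $\zeta_j$ is bounded uniformly in $s$. We fix $p=4d+2$.

\begin{lemma}\label{moments}
There is $\kappa'<1$ such that $\E[S_j^p\,|\,\text{past}]\le\kappa'S_{j-1}^p+c$. Moreover, for every stopping time $J$ counted in blocks,
\begin{align}
\E\sum_{j=1}^J(S_j+\zeta_j)^p\le c\big(\E[S_0^p]+\E[J]\big). \label{stopped}
\end{align}
\end{lemma}

\begin{proof}
Condition on the past. Let $A$ be the event that block $j$ has the contacts prescribed by (A5) and signals in $[-1,1]^n$. Its probability is bounded below by a positive constant, and
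\begin{align*}
S_j\le(\kappa1_A+1_{A^c})S_{j-1}+b+2\zeta_j.
\end{align*}
By Minkowski's inequality, the conditional $L^p$ norm of $S_j$ is at most $\kappa'S_{j-1}+c$ with $\kappa'<1$. Convexity of the $p$-th power gives the first claim. Multiply it by $1_{\{J\ge j\}}$ and sum over $j\le N$. The quantity $X=\E\sum_{j=1}^{\min(J,N)}S_j^p$ then satisfies $X\le\kappa'(\E[S_0^p]+X)+c\,\E[J]$. Solving for $X$, letting $N\to\infty$ and adding the terms $\zeta_j^p$ gives \eqref{stopped}.
\end{proof}

Given a profile $y$ with large norm $r=\|y\|$, put $u=r^{-d-1}$ and define the {\it descent} from $y$ as follows. Run $\lceil r\rceil$ free blocks, arriving at a profile $y^\circ$. If all coordinates of $y^\circ$ are positive, run blocks with law $\PP_{\lambda-u}$ until a block ends with some coordinate nonpositive. If all are negative, run blocks with law $\PP_{\lambda+u}$ until a block ends with some coordinate nonnegative. Otherwise stop at $y^\circ$. Efficiency forces this gentle push to succeed.

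\begin{lemma}\label{descent}
For all large $r$, the descent satisfies
\begin{align*}
\E[T]\le cr^{p/2},\quad \E[H_T]\le c/r,\quad \E\big[\|y_T\|^p\big]\le cr^{p/2}.
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{moments}, $\E[S(y^\circ)^p]\le(\kappa')^r(2r)^p+c\le c$. Also $\E[\|y^\circ\|^p]\le cr^p$. Let $J$ be the number of blocks run with $\PP_{\lambda-u}$, indexed from $y^\circ$. Put $M=S_J+\zeta_J$ if $1\le J<\infty$, and $M=0$ otherwise. In the first case the final minimum lies in $[-\zeta_J,0]$, so the final norm is at most $M$. By \eqref{stopped},
\begin{align}
\E[M^p]\le c(1+\E[J]). \label{overshoot}
\end{align}

Consider the following test procedure. Its first slot is a jump to the density of the profile obtained from $y$ after one free slot. This density is bounded by \eqref{density}. The procedure then runs the remaining free slots of the descent and the $J$ blocks with law $\PP_{\lambda-u}$. It closes with a jump to $\nu$, which starts from a profile of norm at most $\|y^\circ\|+M$.

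We first show that $\E[J]<\infty$. Suppose not, keep $r$ fixed, and repeat the test procedure indefinitely. The durations of the repetitions are i.i.d., possibly infinite, with infinite mean. Hence the number $N_t$ of repetitions begun by time $t$ satisfies $\E[N_t]=o(t)$. In particular, the expected number of untilted slots up to $t$ is $o(t)$.

Let $M_m$ be the value of $M$ in repetition $m$ if its tilted blocks end by time $t$, and zero otherwise. Apply \eqref{stopped} to each repetition, conditionally on its starting time and stopped at its last block completed by time $t$. Summing gives $\E\sum_mM_m^p\le ct$. By H\"older's inequality,
\begin{align*}
\E\sum_mM_m^d\le(\E[N_t])^{1-d/p}(ct)^{d/p}=o(t).
\end{align*}
By \eqref{jump}, the jumps and the free slots therefore contribute $o(t)$ to $R_t^0$ in $L^1$. In a tilted slot, the increment of $R_t^0$ has bounded conditional variance and conditional mean
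\begin{align*}
C'=(\lambda-u)\Lambda'(\lambda-u)-\Lambda(\lambda-u).
\end{align*}
We have $C'<C$, since $s\Lambda'(s)-\Lambda(s)$ is strictly increasing for $s>0$ and equals $C$ at $\lambda$. Thus $R_t^0/t\to C'<C$ in probability. But every tilted block starts with all coordinates positive, so $\limsup_t\tilde\PP(y_{i,t}>0)\ge1/\tau$. This contradicts Lemma~\ref{change}.

Hence $\E[J]<\infty$, and the test procedure is a cycle. By \eqref{jump} and Wald's identity, its totals $H$ and $L$ satisfy
\begin{align*}
\E[H]&\le cr^d+c\,\E[M^d]+cu^2\E[J],\\
\E[L]&\le cr^d+c\,\E[M^d]-u\E[J]/c.
\end{align*}
Lemma~\ref{cycle} gives $\E[H]+\lambda\E[L]\ge0$. Using \eqref{overshoot} and $d/p\le1/4$, we obtain for small $u$
\begin{align*}
u\E[J]\le cr^d+c(1+\E[J])^{1/4}.
\end{align*}
Therefore $\E[J]\le c(r^d/u+u^{-4/3})\le cr^{2d+1}$.

Exchanging the roles of the two states gives the same bound for the blocks with law $\PP_{\lambda+u}$. Since $p/2=2d+1$, the bound on $\E[T]$ follows, and the cost of the descent is at most $cu^2r^{2d+1}=c/r$. The last bound follows from \eqref{overshoot}, its counterpart for $\PP_{\lambda+u}$, and the fact that $\|y^\circ\|\le S(y^\circ)$ when the descent stops at $y^\circ$.
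\end{proof}

\begin{lemma}\label{cheap}
For every $\delta>0$ there is a cycle of cost at most $\delta$ that begins with two free slots, and whose continuation depends on these slots only through $y_2$. Given these two slots, its final profile has law $\nu$.
\end{lemma}

\begin{proof}
Choose $r_0$ so that for $r>r_0$ Lemma~\ref{descent} applies and gives $\E[\|y_T\|^p]\le\frac12(r/4)^p$. Let $B=\{y:\|y\|\le r_0\}$. From any $y\notin B$, repeat descents until one ends in $B$, and let $r_1,r_2,\ldots$ be the norms at which they start. Then $\E\sum_jr_j^p\le2\|y\|^p$, so the total expected duration is at most $c\|y\|^p$.

To bound the total cost, let $v(y)=1/\max(\|y\|,r_0/4)$. A descent from norm $r>r_0$ ends at norm at most $r/4$ with probability at least $1/2$. Hence it raises $v$ by at least $1/r$ in expectation. Since $v\le4/r_0$, we get $\E\sum_j1/r_j\le4/r_0$. The total cost is thus at most $c/r_0$, and we enlarge $r_0$ to make it at most $1/2$.

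Extend this procedure by free slots after it ends. By Pinsker's inequality~\cite{cover}, on every finite horizon its law is within $1/2$ in total variation of the law with free slots only. So, from every profile, the free process reaches $B$ with probability at least $1/2$. By the Markov property and L\'evy's zero-one law, it visits $B$ infinitely often almost surely.

By \eqref{density}, there is $\eta>0$ such that $q(z,w)\ge\eta2^{-n}$ for $z\in B$ and $w\in K$. Start from $\nu$ and run free slots. From the third slot on, whenever a slot starts in $B$, has pooled profile $z$ and ends at $w\in K$, stop with probability $\eta2^{-n}/q(z,w)$. Given the past, each such slot starting in $B$ leads to a stop with probability $\eta$, and the profile at the stop has law $\nu$. The resulting stopping time $\sigma$ is almost surely finite.

If no stop has occurred by time $N$, descend to $B$ and then jump to $\nu$. Since $\E[\|y_N\|^p]<\infty$, this defines a cycle. Its cost is at most $\QQ(\sigma>N)(1/2+cr_0^d)$, which tends to zero as $N\to\infty$.
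\end{proof}

\subsection{Conservation of Evidence}

We now perturb the cheap cycles to show that an efficient rule loses no evidence at all.

\begin{theorem}\label{conservation}
Let a rule satisfy (A3)-(A5), and suppose some agent is efficient for some regular signal model. Then there are increasing bijections $\phi_k:\Real\to\Real$, with $\phi_k(0)=0$ and $1/a\le\phi_k'\le a$, such that
\begin{align}
\phi_k(U_k(z,x))&=\phi_k(z)+x, \label{add}\\
\sum_{k=1}^n\phi_k\big([F_e(y)]_k\big)&=\sum_{k=1}^n\phi_k(y_k) \label{conserve}
\end{align}
for all $k,z,x,e$ and $y$. Consequently, along every trajectory,
\begin{align*}
\sum_{k=1}^n\phi_k(y_{k,t})=\sum_{k=1}^n\phi_k(y_{k,0})+L_t.
\end{align*}
\end{theorem}

\begin{proof}
Run two free slots from a profile $y_0$ with law $\nu$. Let $\Gamma=\bar x_1+\bar x_2$ and $A=(y_0,e_1,e_2,y_2)$, and put $\Delta=\Gamma-\E[\Gamma|A]$. We claim that $\Delta=0$ almost surely. Define
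\begin{align*}
\chi=\text{sign}(\Delta)-\E[\text{sign}(\Delta)\,|\,A].
\end{align*}
Then $|\chi|\le2$, $\E[\chi|A]=0$ and $\E[\chi\Gamma]=\E|\Delta|$.

Take a cycle of cost at most $\delta$ from Lemma~\ref{cheap}, and let $0<\alpha\le1/4$. Modify it by drawing $(x_1,x_2)$, given $(y_0,e_1,e_2)$, with density $1+\alpha\chi$ relative to the free law. Since $\E[\chi|A]=0$, the law of $A$ is unchanged, and hence so is the law of the continuation. The result is again a cycle. Its expected evidence has increased by $\alpha\E|\Delta|$, and its cost by
\begin{align*}
\E\big[(1+\alpha\chi)\log(1+\alpha\chi)\big]\le\alpha^2\E[\chi^2]\le4\alpha^2.
\end{align*}
Apply the lower bound of Lemma~\ref{cycle} to the original cycle, and the upper bound to the modified one. This gives
\begin{align*}
-\frac{\delta}{\lambda}+\alpha\E|\Delta|\le\frac{\delta+4\alpha^2}{1-\lambda}.
\end{align*}
Letting $\delta\to0$, dividing by $\alpha$ and letting $\alpha\to0$ proves the claim.

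Write $\Xi(z,w)=\sum_k\xi_k(z_k,w_k)$, so that
\begin{align*}
\Gamma=\Xi(F_{e_1}(y_0),y_1)+\Xi(F_{e_2}(y_1),y_2).
\end{align*}
For fixed $e_1$ and $e_2$, this is a continuous function of $(y_0,y_1,y_2)$, and these profiles have a positive joint density on $K\times\Real^n\times\Real^n$. By the claim, the function does not depend on $y_1$.

Put $\phi_k=\xi_k(0,\cdot)$ and $\Phi(y)=\sum_k\phi_k(y_k)$. By (A4), $F_e(0)=0$ for every $e$. Taking $y_0=0$ and comparing $y_1=y$ with $y_1=0$, we obtain
\begin{align}
\Xi(F_e(y),w)=\Phi(w)-\Phi(y)\quad\text{for all }e,y,w. \label{identity}
\end{align}
The choice $w=F_e(y)$ gives \eqref{conserve}, because $\xi_k(z,z)=0$. Next take $y=z\one$, so that $F_e(y)=y$, and let $w$ equal $y$ except that $w_k=U_k(z,x)$. Then \eqref{identity} becomes \eqref{add}.
\end{proof}

The theorem produces dual variables $\phi_k(y_k)$ that were not part of the description of the rule. For gossip, they follow the recursion \eqref{dual}.

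\begin{theorem}\label{main}
For a gossip rule, the following are equivalent.
\begin{description}
\item[(a)] Some agent is efficient for some regular signal model.
\item[(b)] Every agent is efficient for every signal model satisfying (A1) and (A2).
\item[(c)] The beliefs are generated by dual averaging \eqref{dual}-\eqref{primal} for some proximal function $\psi$.
\end{description}
If these hold and updating is Bayesian, then $g(u,v)=(u+v)/2$, and $\psi$ can be taken to be the KL divergence from the uniform belief.
\end{theorem}

\begin{proof}
Proposition~\ref{direct} shows that (c) implies (b), and Gaussian signals show that (b) implies (a). Assume (a). By Lemma~\ref{agree}, Theorem~\ref{conservation} applies. For each edge $\{i,j\}$, \eqref{conserve} reads
\begin{align*}
\phi_i(g(u,v))+\phi_j(g(u,v))=\phi_i(u)+\phi_j(v).
\end{align*}
The left side is symmetric in $u$ and $v$. Taking $v=0$ therefore gives $\phi_i=\phi_j$. By connectivity all the $\phi_k$ equal one function $\phi$, and $\phi(g(u,v))=(\phi(u)+\phi(v))/2$. Together with \eqref{add}, this shows that $z_{k,t}=\phi(y_{k,t})$ obeys \eqref{dual}. The function
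\begin{align*}
\psi(\mu)=\int_{1/2}^{\mu}\phi\Big(\log\frac{v}{1-v}\Big)dv
\end{align*}
is a proximal function with $\psi'(\mu_{k,t})=z_{k,t}$, which is \eqref{primal}. Under Bayesian updating, \eqref{add} at $z=0$ gives $\phi(x)=x$. Then $\psi(\mu)=\mu\log(2\mu)+(1-\mu)\log(2(1-\mu))$.
\end{proof}

Statement (b) includes finite signal alphabets and agents with uninformative signals. In the other direction, with Bayesian updating, a gossip rule that departs from geometric pooling anywhere is inefficient at every agent, on every connected graph and for every regular model. Theorem~\ref{conservation} also rules out communication in which only the listener changes its belief.

\begin{corollary}
If a rule satisfies (A3)-(A5) and each $F_e$ changes at most one coordinate, then no agent is efficient for any regular signal model.
\end{corollary}

\begin{proof}
Otherwise \eqref{conserve} makes every $F_e$ the identity. With zero signals the spread then stays constant, contradicting (A5).
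\end{proof}

Next, consider any finite set of at least two states, and pooling by homogeneous means as in~\cite{molavi}. Let $f:[0,\infty)^2\to[0,\infty)$ be symmetric, nondecreasing and homogeneous of degree one, with $f(1,1)=1$. Agents on a connected graph start from a common prior and update by Bayes' rule. When $i$ and $j$ meet, both adopt the belief proportional to $f(\mu_i(\theta),\mu_j(\theta))$. Each agent chooses a state of largest belief. The centralized exponent is now the least Chernoff information between two states in the support of the prior~\cite{leang}.

\begin{corollary}\label{many}
All agents attain the centralized exponent, for every prior supported on at least two states and every signal model whose pairs of states satisfy (A1) and (A2), if and only if $f(u,v)=\sqrt{uv}$ for all $u,v>0$.
\end{corollary}

\begin{proof}
Under geometric pooling, the log-ratio of the beliefs in any two states obeys \eqref{dual}. Sufficiency follows from Proposition~\ref{direct} and a union bound.

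For necessity, take Gaussian signals and a prior supported on two states. Since $f(0,0)=0$, the other states keep belief zero. Beliefs $u$ and $v$ are pooled into the odds $f(u,v)/f(1-u,1-v)$. By monotonicity and homogeneity, these odds lie between $u/(1-u)$ and $v/(1-v)$, and $(s,s')\mapsto\log f(e^s,e^{s'})$ is 1-Lipschitz in the maximum norm. As $\log u$ and $\log(1-u)$ are 1-Lipschitz functions of the log-odds, this is a gossip rule. Write $f(u,v)=\sqrt{uv}\,h(u/v)$, where $h$ is continuous and $h(1)=1$. Theorem~\ref{main} gives $h(u/v)=h((1-u)/(1-v))$ for $u,v\in(0,1)$. Letting $u,v\to0$ with $u/v$ fixed yields $h\equiv1$.
\end{proof}

\subsection{Learning Rate Analysis}

We return to two states and measure the loss of a rule in terms of its learning rate. Let updating be Bayesian, and let the agents have identical Gaussian signals with KL divergence $D$. Then $x_{k,t}$ is normal with variance $2D$ and mean $D$ under $\theta_1$, or $-D$ under $\theta_0$. Thus $C=nD/4$, and the learning rate found in~\cite{sj} is $D$. We replace (A4) and (A5) by the following condition, which lets a rule overshoot by a bounded amount.
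\begin{description}
\item[A6.] Each $F_e$ is measurable, and $\max_k[F_e(y)]_k\le\max_ky_k+b$ for some $b\ge0$. Moreover, there is an order-preserving map $\hat F_e$, with $\hat F_e(y+v\one)=\hat F_e(y)+v\one$ for all $v\in\Real$, such that $F_e(y)-\hat F_e(y)\to0$ uniformly as $\min_ky_k\to\infty$.
\end{description}
The means in Corollary~\ref{many} satisfy (A6), with limiting pooled value $-\log f(e^{-y_i},e^{-y_j})$.

Let $\hat y_0=0$ and $\hat y_t=\hat F_{e_t}(\hat y_{t-1})+x_t$. We say that the rule has {\it learning rate} $\rho>0$ if $\hat y_t/t\to\rho\one$ almost surely under $\theta_1$. This holds whenever $1-\mu_{k,t}=e^{-\rho t+o(t)}$ almost surely for all $k$. Indeed, $\hat F_e$ is nonexpansive in the maximum norm, so in that case $\|y_t-\hat y_t\|=o(t)$.

\begin{theorem}\label{frontier}
In this Gaussian model, if a rule satisfies (A6) and has learning rate $\rho$, then every exponent $I$ attained by an agent satisfies
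\begin{align}
I\le C\,\Big(1-\Big|\frac{\rho}{D}-1\Big|\Big)_+^2. \label{tradeoff}
\end{align}
Conversely, for pairwise contacts on any connected graph and any $\rho\in(0,2D)$, there is such a rule under which every agent attains this bound.
\end{theorem}

\begin{proof}
Fix $\delta>0$. If the mean of every signal is changed to $D-\rho+2\delta$, then $\hat y_t/t\to2\delta\one$, because $\hat F_e$ commutes with adding constants. Choose $M$ so that, with probability at least $1/2$,
\begin{align}
\delta t-M\le\hat y_{k,t}\le3\delta t+M\quad\text{for all }k,t. \label{corridor}
\end{align}
Choose $r>0$ so that $\|F_e(y)-\hat F_e(y)\|\le\delta$ whenever $\min_ky_k\ge r$.

Steer the first signal so that $y_1$ is uniform on $[r+M,r+M+1]^n$, and use the changed mean afterwards. Let $\hat y$ be driven by slots $2,3,\ldots$. On the event \eqref{corridor}, induction on $t$ gives
\begin{align*}
\|y_{t+1}-\hat y_t-(r+M+\tfrac12)\one\|\le\tfrac12+\delta t,
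\end{align*}
together with $r\le y_{k,t+1}\le4\delta t+r+2M+1$. Thus all agents choose $\theta_1$ forever with probability at least $1/2$. Since $R_t^0/t\to n(2D-\rho+2\delta)^2/(4D)$, Lemma~\ref{change} bounds $I$ by this limit. Taking the infimum over $\delta>0$ gives $I\le n(2D-\rho)_+^2/(4D)$.

Now let $\delta$ be small, and change the mean again in the last $\lceil5\delta t\rceil$ slots up to time $t$, to a value for which $\E[b+\max_kx_{k,s}]=-1$. By (A6) and the law of large numbers, all coordinates of $y_t$ are negative with probability at least $1/2-o(1)$. Also $R_t^1/t$ converges in probability to $n\rho^2/(4D)+O(\delta)$. Lemma~\ref{change} and $\delta\to0$ give $I\le n\rho^2/(4D)$. The two bounds together are \eqref{tradeoff}.

For the converse, put $\beta=n(\rho-D)/2$. When two agents meet, let both adopt $m+\beta\,\text{sign}(m)$, where $m$ is the average of their log-odds. This rule satisfies (A6), Lemma~\ref{spread} applies to $y_t$, and
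\begin{align}
|\one^Ty_t-\one^Ty_0-L_t|\le2|\beta|t,\qquad 2|\beta|<nD. \label{push}
\end{align}
Under $\theta_1$, all coordinates are therefore eventually positive. From then on each contact adds $2\beta$ to their sum, so the learning rate is $D+2\beta/n=\rho$. By \eqref{push}, an error under $\theta_1$ requires $S(y_t)>\delta t$ or $L_t\le(2|\beta|+n\delta)t+c$. Here $L_t$ is normal with mean $nDt$ and variance $2nDt$. By Lemma~\ref{spread} and $\delta\to0$, the exponent is at least $(nD-2|\beta|)^2/(4nD)$, which is the right side of \eqref{tradeoff}. The case of $\theta_0$ is symmetric.
\end{proof}

The loss can be nearly total. Suppose that in every slot all agents adopt the normalized power mean of order $\gamma$ of the $n$ beliefs, where $0<|\gamma|\le1$. Condition (A6) holds, and the learning rate is
\begin{align*}
\rho=-\frac1\gamma\,\E_1\Big[\log\frac1n\sum_{k=1}^ne^{-\gamma x_{k,t}}\Big].
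\end{align*}
It is positive by Jensen's inequality and tends to $(1-\gamma)D$ as $n\to\infty$. By Theorem~\ref{frontier}, the rule keeps at most the fraction $(1-|\gamma|)^2+o(1)$ of the centralized exponent. This fraction vanishes for arithmetic pooling. It also vanishes for harmonic pooling, whose learning rate approaches twice that of dual averaging.

\section{Conclusion}

We characterized the time-invariant gossip rules on beliefs that match the error exponent of a fusion center. They are exactly the dual averaging schemes with a constant stepsize, and Bayesian updating leaves only geometric pooling. The reason is a conservation law: efficiency forces the beliefs to retain the exact log-likelihood ratio of all signals. For identical Gaussian signals, we also found the exact price of learning at any other rate.

Three cases remain open. Our necessary conditions use a regular signal model, so they do not constrain a rule that is required to be efficient for a single finite-alphabet model only. With more than two states, we treated homogeneous means and used priors supported on two states. Finally, we did not consider agents with additional memory, as in~\cite{mitra}.

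\end{document}
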